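# STRONG AND WEAK CONVERGENCE FOR MIXED EQUILIBRIUM PROBLEMS AND ASYMPTOTIC $k$-PSEUDO-CONTRACTIONS WITH ARBITRARY $k$ AND LIPSCHITZ CONSTANTS BELOW $\pi/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Zhou and Liou proved that a hybrid projection method in a Hilbert space converges strongly to a solution of a mixed equilibrium problem which is also a fixed point of an asymptotically $k$-strict pseudo-contraction $T$, where $k<1$. We construct a hybrid method which does this for every $k\ge0$, provided that $T$ is uniformly Lipschitzian and, when $k>1$, that $\limsup_n\operatorname{Lip}(T^n)<\max\{\pi/2,(k+1)/(k-1)\}$. Below $\pi/2$, the defining inequality is needed only in the Cesàro mean. The common solution set must be nonempty but may be unbounded, and the resolvent need not be firmly nonexpansive. Under the same hypotheses a second method converges weakly, with no summability condition. Examples show that the Lipschitz restrictions cannot simply be deleted.

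*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25, 49J40.

*Key words and phrases.* Mixed equilibrium problem, hybrid method, cohypomonotone operator, uniformly Lipschitzian mapping, demiclosedness.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $\varphi:C\to\mathbb R$ and $\Theta:C\times C\to\mathbb R$ with $\Theta(x,x)=0$, the mixed equilibrium problem asks for $x^*\in C$ with

$$\text{(MEP)}\qquad \Theta(x^*,y)+\varphi(y)-\varphi(x^*)\ge0,\quad\forall y\in C.$$

We write $\Omega$ for its solution set and $F(T)$ for the fixed point set of a mapping $T:C\to C$. Our aim is to find the point of $F=F(T)\cap\Omega$ nearest to a given $x_0\in C$.

Let $k\ge0$. We call $T$ an *asymptotic $k$-pseudo-contraction* if there are numbers $\gamma_n\ge0$ with $\gamma_n\to0$ such that

$$\|T^nx-T^ny\|^2-k\|(I-T^n)x-(I-T^n)y\|^2\le(1+\gamma_n)\|x-y\|^2\tag{1}$$

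for all $x,y\in C$ and $n\ge1$. For $k<1$ these are the asymptotically $k$-strict pseudo-contractions. For $k=1$ they are the asymptotically pseudo-contractive mappings.

The hybrid method goes back to Haugazeau [9] and Nakajo and Takahashi [14], and Kim and Xu [11] adapted it to (1) with $k<1$. Yao, Zhou and Liou [17] combined it with the auxiliary problem of Ceng and Yao [5], which involves a kernel $(K,\eta)$:

$$\text{(YZL)}\quad\begin{cases}\Theta(y_n,z)+\varphi(z)-\varphi(y_n)+\frac1r\langle K'(y_n)-K'(x_n),\eta(z,y_n)\rangle\ge0,\ \ \forall z\in C,\\ z_n=(1-\alpha_n)x_n+\alpha_n[\delta y_n+(1-\delta)T^ny_n],\\ C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\gamma_n\sup_{p\in F}\|x_n-p\|^2\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}$$

Their main result [17, Theorem 3.1] gives $x_n\to P_Fx_0$ when $k<\delta<1$, $0<a\le\alpha_n\le1$, and $F$ is nonempty and bounded. It also assumes that $x_n\mapsto y_n$ is firmly nonexpansive, together with conditions on the kernel recalled in Section 2. Their weak convergence theorem [17, Theorem 3.2] requires $k<1$ and $\sum\gamma_n<\infty$.

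Hieu [10] treated finite families with $k<1$. Zhou [18] reached $k=1$ for uniformly Lipschitzian mappings on bounded sets, and Qin, Cho and Kim [16] studied the corresponding class in the intermediate sense. We know of no such theorem for $k>1$. To see the difficulty, put $B=I-T^n$ and rewrite (1) as

$$\langle Bx-By,x-y\rangle\ge-\frac{k-1}2\|Bx-By\|^2-\frac{\gamma_n}2\|x-y\|^2.\tag{2}$$

For $k>1$ the operator $B$ need not be monotone even when $\gamma_n=0$. It is then only cohypomonotone in the sense of [6], and $F(T)$ can be nonconvex (Example 3.3). Even for one cohypomonotone operator, the widest range we know for an explicit method is that of Alacaoglu, Kim and Wright [1], where the modulus times the Lipschitz constant is less than 1. The analogue here is $\frac{k-1}2(L-1)<1$, where $L=\limsup_n\operatorname{Lip}(T^n)$. This bound on $L$ tends to 1 as $k$ grows. One may therefore ask whether some fixed bound greater than 1 serves for all $k$.

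We show that $L<\pi/2$ serves for all $k$. In this range it even suffices that (1) hold *in the mean*, that is,

$$\frac1n\sum_{m=0}^{n-1}\Big(\|T^mx-T^my\|^2-k\|(I-T^m)x-(I-T^m)y\|^2\Big)\le(1+\gamma_n)\|x-y\|^2\tag{3}$$

for all $x,y\in C$ and $n\ge1$, with $0\le\gamma_n\to0$. Inequality (1) implies (3), with $\gamma_n$ replaced by its Cesàro means, and the converse fails (Example 3.2).

We keep the sets $Q_n$ of (YZL) and build different sets $C_n$. The resulting Theorem 3.1 applies to all the data covered by [17, Theorem 3.1]. It also dispenses with the boundedness of $F$, the firm nonexpansiveness, and three conditions involving the kernel. On the way we prove that $F(T)$ is convex and that $I-T$ is demiclosed at zero.

Several ingredients come from elsewhere. The basic half-space is that of Marino and Xu [13], and half-spaces of this type were used beyond monotonicity in [15]. The inner Picard iteration in case (T2) below follows the idea of [1]. The cut for (MEP) is the one used for warped resolvents in [4] when $\eta(x,y)=x-y$. Doubling an unknown radius is a standard device.

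The number $\pi/2$ comes from the existence problem for fixed points of uniformly Lipschitzian mappings. There Lifshitz obtained the bound $\sqrt2$, and Baillon gave a fixed point free example with constant $\pi/2$; see [8]. The sharp threshold for that problem is the subject of a recent preprint of Ma [12], which also uses barycentres of orbits. We claim no priority for the existence problem. We prove the finite estimate that we need in Lemma 2.2, and the new step is to turn it into a separating half-space for arbitrary $k$.

## 2. Preliminaries

The metric projection onto a nonempty closed convex set $D$ is denoted by $P_D$. A point $y\in D$ equals $P_Dx$ exactly when $\langle x-y,y-z\rangle\ge0$ for all $z\in D$. We write $\rightharpoonup$ for weak convergence and $\operatorname{Av}$ for the arithmetic mean over a finite list. We put $[J]=\{0,\dots,J-1\}$.

Fix $r>0$. As in [17], $\varphi$ is convex and lower semicontinuous, and $\Theta$ satisfies:

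- (H1) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H2) $\Theta(\cdot,y)$ is concave and upper semicontinuous;
- (H3) $\Theta(x,\cdot)$ is convex.

The kernel consists of $\eta:C\times C\to H$ and a differentiable $K:C\to\mathbb R$ such that, for some $\lambda,\sigma,\nu>0$:

- (K1) $\|\eta(x,y)\|\le\lambda\|x-y\|$ and $\eta(x,y)=-\eta(y,x)$; moreover $\eta(\cdot,y)$ is affine and $\eta(x,\cdot)$ is sequentially weak-to-weak continuous;
- (K2) $K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac\sigma2\|x-y\|^2$, and $K'$ is $\nu$-Lipschitz.

The paper [17] assumes in addition that $\sigma\ge\lambda\nu$, that $K'$ is sequentially weak-to-strong continuous, and a coercivity condition. We need none of these. Adding (K2) to the same inequality with $x$ and $y$ exchanged gives

$$\langle K'(x)-K'(y),\eta(x,y)\rangle\ge\sigma\|x-y\|^2.\tag{4}$$

**Lemma 2.1.** *The set $\Omega$ is closed and convex. For every $x\in C$ there is a unique $y=S_rx\in C$ such that*
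$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0,\quad\forall z\in C.$$
*Put $D(x)=\{z\in C:\langle K'(S_rx)-K'(x),\eta(z,S_rx)\rangle\ge0\}$. Then:*

(i) *$D(x)$ is closed and convex and contains $\Omega$;*

(ii) *if $x_j\rightharpoonup w$, $z_j\in D(x_j)$ and $z_j-x_j\to0$, then $w\in\Omega$.*

*Proof.* Let $h(y,z)=\Theta(y,z)+\varphi(z)-\varphi(y)$. It is concave and upper semicontinuous in $y$, hence weakly upper semicontinuous in $y$. In particular, $\Omega$ is closed and convex. Let
$$e(y,z)=\tfrac1r\langle K'(y)-K'(x),\eta(z,y)\rangle.$$
This is affine and continuous in $z$, and (4) gives $e(y,z)+e(z,y)\le-\frac\sigma r\|y-z\|^2$. Together with (H1), this proves uniqueness.

For existence we argue as in [3]. The sets
$$G(z)=\{y\in C:h(y,z)\ge e(z,y)+\tfrac\sigma r\|y-z\|^2\}$$
are closed and convex. They are bounded, because $h(\cdot,z)$ has a continuous affine majorant and $|e(z,y)|$ is at most a constant times $\|y-z\|$. So they are weakly compact. If $y$ is a convex combination of $z_1,\dots,z_m$, then $h(y,z_i)+e(y,z_i)\ge0$ for some $i$, and hence $y\in G(z_i)$. By Fan's lemma [7], weakly compact sets with this covering property have a common point $y$.

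For $z\in C$, $0<s<1$ and $z_s=y+s(z-y)$, we have $e(z_s,y)\le h(y,z_s)\le s\,h(y,z)$. Therefore
$$0=e(z_s,z_s)\le s\,[e(z_s,z)+(1-s)h(y,z)].$$
Dividing by $s$ and letting $s\to0$ gives $e(y,z)+h(y,z)\ge0$.

The set $D(x)=\{z\in C:e(y,z)\ge0\}$ is closed and convex. If $p\in\Omega$, then $e(y,p)\ge-h(y,p)\ge h(p,y)\ge0$. This proves (i).

If $z\in D(x)$, then by (4)
$$\sigma\|z-y\|^2\le\langle K'(z)-K'(x),\eta(z,y)\rangle\le\lambda\nu\|z-x\|\,\|z-y\|.$$
In (ii), the points $y_j=S_rx_j$ therefore satisfy $y_j-x_j\to0$. For each $z\in C$,
$$h(y_j,z)\ge-\tfrac{\lambda\nu}r\|y_j-x_j\|\,\|z-y_j\|\to0.$$
Weak upper semicontinuity gives $h(w,z)\ge0$. □

We turn to $T$. Let $L_n=\operatorname{Lip}(T^n)$. We assume that $T$ is *uniformly Lipschitzian*, that is, $\sup_nL_n<\infty$. This is automatic when (1) holds with $k<1$; see [11]. Fix $\Lambda\ge2$ with $\Lambda\ge1+L_n$ for all $n$. Let $\ell_n\le\Lambda$ be the least constant such that
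$$\operatorname{Av}_{m\in[n]}\|T^mx-T^my\|^2\le\ell_n^2\|x-y\|^2,\quad\forall x,y\in C.$$
Clearly $\limsup\ell_n\le\limsup L_n$. We shall assume one of the following conditions:

- (T1) (3) holds with some $k\ge0$, and $\limsup\ell_n<\pi/2$;
- (T2) (1) holds, and $(k-1)\limsup L_n<k+1$;
- (T3) (3) holds with $k<1$;
- (T4) (1) holds with some $k\ge0$, and $T(C)$ is relatively compact.

For $u\in C$ and a finite nonempty set $A$ of nonnegative integers, define
$$M_Au=\operatorname{Av}_{m\in A}T^mu,\qquad \rho_A(u)^2=\operatorname{Av}_{m\in A}\|T^mu-u\|^2,\qquad v_A(u)^2=\operatorname{Av}_{m\in A}\|T^mu-M_Au\|^2.$$
Then $\rho_A(u)^2=v_A(u)^2+\|u-M_Au\|^2$. By Minkowski's inequality, $\rho_A$ and $v_A$ are $\Lambda$-Lipschitz.

Let $J\ge2$ and $a_i=\|u-T^iu\|$. For $1\le i<J$ we have $a_1\le a_i+L_1a_{i-1}$ and $a_J\le a_i+L_ia_{J-i}$. Summing over $i$ yields

$$\max\{\|u-Tu\|,\ \|u-T^Ju\|\}\le2\Lambda\rho_{[J]}(u).\tag{5}$$

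The next lemma estimates orbits that start on the segments joining an orbit to its barycentre.

**Lemma 2.2.** *Let $N\ge2$, $J\ge1$, $A=[NJ]$ and $u\in C$. Put $b=M_Au$, $v=v_A(u)$, $\rho=\rho_A(u)$ and $y_{m,s}=(1-s)b+sT^mu$. With means taken over $m\in A$ and $s\in\{1/N,2/N,\dots,1\}$,*

$$\big(\operatorname{Av}\,v_{[J]}(y_{m,s})^2\big)^{1/2}\le\frac{2\ell_J}\pi\,v+\frac{3\Lambda^2}N\rho,\tag{6}$$

$$\big(\operatorname{Av}\,\rho_{[J]}(y_{m,s})^2\big)^{1/2}\le2\Lambda v+\frac{3\Lambda^2}N\rho.\tag{7}$$

*Proof.* For $j\in[J]$ put $b_j=\operatorname{Av}_{m\in A}T^{j+m}u$. Since
$$b_j-b=\frac1{NJ}\sum_{i<j}(T^iT^{NJ}u-T^iu),$$
inequality (5) gives

$$\|b_j-b\|\le2\Lambda^2\rho/N.\tag{8}$$

Also $\|T^jb-b_j\|\le\Lambda\operatorname{Av}_m\|b-T^mu\|\le\Lambda v$. Hence $\rho_{[J]}(b)\le\Lambda v+2\Lambda^2\rho/N$. As $\rho_{[J]}(y_{m,s})\le\rho_{[J]}(b)+\Lambda\|T^mu-b\|$, we obtain (7).

Give $H^J$ the Hilbert norm $(\operatorname{Av}_j\|\xi_j\|^2)^{1/2}$, and let
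$$\Phi(y)=(T^jy-M_{[J]}y)_{j\in[J]}.$$
Then $\|\Phi(y)\|=v_{[J]}(y)$. Subtracting the mean is an orthogonal projection in $H^J$, so $\Phi$ is $\ell_J$-Lipschitz. Consider the Lipschitz curves $f_m(s)=\Phi(y_{m,s})$, $0\le s\le1$, and their mean $\bar f=\operatorname{Av}_mf_m$. Almost everywhere,
$$\operatorname{Av}_m\|f_m'-\bar f'\|^2+\|\bar f'\|^2=\operatorname{Av}_m\|f_m'\|^2\le\ell_J^2v^2.$$

The curve $f_m-\bar f$ vanishes at $s=0$, and $\bar f-\bar f(1)$ vanishes at $s=1$. Wirtinger's inequality states that $\int_0^1\|f\|^2\le\frac4{\pi^2}\int_0^1\|f'\|^2$ for a Lipschitz curve $f$ in a Hilbert space which vanishes at one endpoint. Therefore
$$\int_0^1\operatorname{Av}_m\|f_m-\bar f(1)\|^2=\int_0^1\Big(\operatorname{Av}_m\|f_m-\bar f\|^2+\|\bar f-\bar f(1)\|^2\Big)\le\frac{4\ell_J^2}{\pi^2}v^2.$$
Now $\bar f(1)=(b_j-\operatorname{Av}_ib_i)_{j\in[J]}$ has norm at most $2\Lambda^2\rho/N$ by (8). Rounding $s$ up to a multiple of $1/N$ changes $f_m(s)$ by at most $\Lambda\|T^mu-b\|/N$. Minkowski's inequality now gives (6). □

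We next construct the half-spaces associated with $T$. Fix $x_0\in C$ and integers $N_n\ge2$ tending to infinity, as slowly as one likes. We choose $t\in(0,1)$, independent of $n$, and for each $n\ge0$ an integer $N$ and sets $A_0,\dots,A_N$, as follows.

- Under (T1), take $N=N_n$, $A_i=[N^{N+1-i}]$ and $t=1/(1+\tau)$. Here $\varepsilon\in(0,1/4)$ and $\tau$ satisfy
$$\frac2\pi\limsup\ell_n<1-4\varepsilon,\qquad\tau=\frac{\varepsilon^4}{4(k+1)\Lambda^4}.$$
- Under (T2), take $N=N_n$, $A_i=\{n\}$, and $t>\frac{k-1}{k+1}$ with $t\limsup L_n<1$.
- Under (T3), take $N=0$, $A_0=[n+2]$ and $t=1/2$.
- Under (T4), take $N=0$, $A_0=\{n\}$ and $t>\frac{k-1}{k+1}$.

Under (T1) and (T3), let $\Gamma_n=\max_i\gamma_{|A_i|}$, with the constants of (3). Under (T2) and (T4), let $\Gamma_n=\gamma_n$, with the constants of (1) and $\gamma_0=0$. In every case $\Gamma_n\to0$.

Given $x\in C$, we define finite lists $U_0,\dots,U_N$ of points of $C$. Under (T1)–(T3), the list $U_0$ consists of $x$ alone. Under (T4), it consists of one solution of $u=(1-t)x+tT^nu$, which exists by Schauder's theorem (for $n=0$ it is $x$). For $i<N$, the list $U_{i+1}$ consists, with repetitions, of the points

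$$(1-t)x+t\big[(1-s)M_{A_i}u+sT^mu\big],\qquad u\in U_i,\ \ m\in A_i,\ \ s\in\{1/N,\dots,1\}.\tag{9}$$

Put $w_i=t^{N-i}$ and

$$\begin{aligned}g_A(u,z)&=\operatorname{Av}_{m\in A}\|T^mu-z\|^2-\|u-z\|^2-k\rho_A(u)^2\\&=2\langle M_Au-u,u-z\rangle+(1-k)\rho_A(u)^2.\end{aligned}\tag{10}$$

For $R>0$ define
$$E_n(x,R)=\Big\{z\in H:\ \sum_{i=0}^Nw_i\operatorname{Av}_{u\in U_i}\Big[g_{A_i}(u,z)-\Gamma_n(\|u-x_0\|+R)^2\Big]\le0\Big\}.$$
This set is given by one continuous affine inequality in $z$. For $p\in F(T)$, inequality (1) or (3) gives $g_{A_i}(u,p)\le\Gamma_n\|u-p\|^2$. Hence

$$\{p\in F(T):\|p-x_0\|\le R\}\subset E_n(x,R).\tag{11}$$

Let $d_i$, $\rho_i$ and $v_i$ be the root mean squares over $u\in U_i$ of $\|u-x\|$, $\rho_{A_i}(u)$ and $v_{A_i}(u)$, respectively. Set
$$\mathcal D=\sum_{i=0}^Nw_id_i^2,\qquad\mathcal R=\sum_{i=0}^Nw_i\rho_i^2,\qquad\mathcal G=\sum_{i=0}^Nw_i\operatorname{Av}_{u\in U_i}g_{A_i}(u,x).$$

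The following is the central estimate.

**Lemma 2.3.** *Assume one of* (T1)–(T4). *There are $c>0$ and numbers $\delta_n\to0$ such that, for all large $n$ and all $x\in C$,*

$$\mathcal G\ge c(\mathcal D+\mathcal R)-\delta_n\rho_{A_0}(x)^2.\tag{12}$$

*Proof.* *Case* (T1). By (9) and the convexity of $\|\cdot-x\|^2$,
$$d_{i+1}^2\le t^2\operatorname{Av}_{u\in U_i}\operatorname{Av}_{m\in A_i}\|T^mu-x\|^2,\qquad i<N.$$
Use this in the first line of (10), discarding the first, nonnegative, term when $i=N$. Since $d_0=0$ and $w_i/t^2=(1+\tau)w_{i+1}$, we get

$$\mathcal G\ge\tau\mathcal D-k\mathcal R.\tag{13}$$

We show that $\mathcal R$ is at most of order $\tau^2\mathcal D$, up to a small error. A point $u'=(1-t)x+ty$ satisfies $\|u'-y\|=\tau\|u'-x\|$. Apply Lemma 2.2 with $J=|A_{i+1}|\ge N_n$ to each $u\in U_i$. Since $v_A$ and $\rho_A$ are $\Lambda$-Lipschitz, Minkowski's inequality gives, for large $n$ and $i<N$,
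$$\begin{aligned}v_{i+1}&\le(1-4\varepsilon)v_i+3\Lambda^2\rho_i/N+\Lambda\tau d_{i+1},\\ \rho_{i+1}&\le2\Lambda v_i+3\Lambda^2\rho_i/N+\Lambda\tau d_{i+1}.\end{aligned}$$
Put $\pi_i=v_i+\varepsilon\rho_i/\Lambda$. Once $6\Lambda^2/N\le(1-2\varepsilon)\varepsilon/\Lambda$, we have $\pi_{i+1}\le(1-2\varepsilon)\pi_i+2\Lambda\tau d_{i+1}$. By convexity of the square,
$$\pi_{i+1}^2\le(1-2\varepsilon)\pi_i^2+\frac{2\Lambda^2\tau^2}\varepsilon d_{i+1}^2.$$
Multiply by $w_{i+1}=(1+\tau)w_i$ and sum over $i<N$. As $(1-2\varepsilon)(1+\tau)\le1-\varepsilon$, this yields
$$\varepsilon\sum_{i=0}^Nw_i\pi_i^2\le t^N\pi_0^2+\frac{2\Lambda^2\tau^2}\varepsilon\mathcal D.$$
Now $\rho_i\le\Lambda\pi_i/\varepsilon$ and $\pi_0\le2\rho_0$. By the choice of $\tau$,
$$(k+1)\mathcal R\le\frac\tau2\mathcal D+\delta_n\rho_0^2,\qquad\delta_n=\frac{4(k+1)\Lambda^2}{\varepsilon^3}\,t^{N_n}.$$
Together with (13), this gives $\mathcal G\ge\frac\tau2\mathcal D+\mathcal R-\delta_n\rho_0^2$, where $\rho_0=\rho_{A_0}(x)$.

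*Cases* (T2) *and* (T4). All entries of $U_i$ equal one point $u_i$. Put
$$e_i=(1-t)x+tT^nu_i-u_i,\qquad\kappa=\frac{1+t}{1-t}-k>0.$$
Then $(1-t)(u_i-x)=t(T^nu_i-u_i)-e_i$. Hence $d_i\le(\rho_i+\|e_i\|)/(1-t)$, and by (10)
$$g_{A_i}(u_i,x)=\kappa\rho_i^2-\frac2{1-t}\langle T^nu_i-u_i,e_i\rangle\ge\frac\kappa2\rho_i^2-\frac{2\|e_i\|^2}{\kappa(1-t)^2}.$$
Thus $g_{A_i}(u_i,x)\ge c(d_i^2+\rho_i^2)-c'\|e_i\|^2$, where $c,c'>0$ depend only on $t$ and $k$.

Under (T4) we have $N=0$ and $e_0=0$, so (12) holds with $\delta_n=0$. Under (T2) we have $tL_n\le\beta<1$ for large $n$. The $u_i$ are then Picard iterates of a $\beta$-contraction, so $\|e_i\|\le\beta^i\rho_{A_0}(x)$. Hence (12) holds with $\delta_n=c'\sum_{i=0}^{N_n}t^{N_n-i}\beta^{2i}\to0$.

*Case* (T3). Here $\mathcal D=0$ and $\mathcal G=(1-k)\mathcal R$. □

**Lemma 2.4.** *Assume one of* (T1)–(T4), *and let $F(T)\neq\emptyset$. Let $\{\xi_n\}\subset C$ be bounded, with $\xi_{n+1}-\xi_n\to0$. Suppose that $z_n\in E_n(\xi_n,R_n)$ for large $n$, where $z_n-\xi_n\to0$ and $\Gamma_nR_n^2\to0$. Then $\xi_n-T\xi_n\to0$.*

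*Proof.* Write $x=\xi_n$ and $z=z_n$. By (10) and $\|M_Au-u\|\le\rho_A(u)$,
$$g_A(u,z)\ge g_A(u,x)-\frac c2\rho_A(u)^2-\frac2c\|z-x\|^2.$$
Moreover $\sum w_i\le1/(1-t)$ and
$$(\|u-x_0\|+R_n)^2\le2\|u-x\|^2+2(\|x-x_0\|+R_n)^2.$$
Insert these bounds and (12) into the definition of $E_n(x,R_n)$. When $n$ is so large that also $\Gamma_n\le c/4$, we find
$$\frac c2(\mathcal D+\mathcal R)\le\delta_n\rho_{A_0}(x)^2+\frac2{1-t}\Big(\frac{\|z-x\|^2}c+\Gamma_n(\|x-x_0\|+R_n)^2\Big).$$
For a fixed $p\in F(T)$ we have $\rho_{A_0}(x)\le\Lambda\|x-p\|$, so the right side tends to 0. Since $w_N=1$, it follows that
$$\rho_{A_N}(\xi_n)\le\rho_N+\Lambda d_N\to0.$$
Under (T1) and (T3), the conclusion follows from (5). Under (T2) and (T4), we have shown that $\xi_n-T^n\xi_n\to0$, and so
$$\|\xi_n-T\xi_n\|\le\|\xi_{n+1}-T^{n+1}\xi_{n+1}\|+\Lambda\|\xi_{n+1}-\xi_n\|+L_1\|\xi_n-T^n\xi_n\|\to0.\qquad\square$$

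**Lemma 2.5.** *Assume one of* (T1)–(T4), *and let $F(T)\ne\emptyset$. Then $F(T)$ is closed and convex. Moreover $I-T$ is demiclosed at zero: if $y_j\rightharpoonup w$ and $y_j-Ty_j\to0$, then $Tw=w$.*

*Proof.* Lemma 2.4, applied to constant sequences, shows that a point $w\in C$ is fixed whenever $w\in E_n(w,R)$ for some $R$ and all $n$. By (11), this holds for every convex combination of two fixed points. Closedness follows from the continuity of $T$.

Let $y_j$ and $w$ be as stated, and choose $R>0$ with $\|y_j-x_0\|\le R$ for all $j$. For each $m$ we have $y_j-T^my_j\to0$. Fix $n$, $i$ and $u\in C$. Inequality (1) or (3) for the pair $(u,y_j)$ gives
$$g_{A_i}(u,y_j)\le\Gamma_n(\|u-x_0\|+R)^2+o(1)\qquad(j\to\infty).$$
The left side is a continuous affine function of $y_j$, so it tends to $g_{A_i}(u,w)$. Thus $w\in E_n(w,R)$ for all $n$. □

## 3. Main results

Our first method carries a trial radius $R_n$, which replaces the bound on $F$ needed in (YZL).

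**Algorithm 3.1.** *Take $x_0\in C$ and $R_0=1$. Given $x_n$ and $R_n$, form*
$$\begin{cases}y_n=S_rx_n,\\ C_n=\{z\in C:\langle K'(y_n)-K'(x_n),\eta(z,y_n)\rangle\ge0\}\cap E_n(x_n,R_n),\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\}.\end{cases}\tag{14}$$
*If $C_n\cap Q_n$ contains a point within distance $R_n$ of $x_0$, put*
$$x_{n+1}=P_{C_n\cap Q_n}x_0,\qquad R_{n+1}=R_n.$$
*Otherwise restart: put $x_{n+1}=x_0$ and $R_{n+1}=2R_n$.*

The set $C_n\cap Q_n$ is cut out of $C$ by three affine inequalities. Under (T1)–(T3), the set $E_n$ is obtained explicitly from finitely many values of $T$. Under (T4), it requires solving one implicit equation.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, let the equilibrium bifunction $\Theta$ satisfy* (H1)–(H3), *and let $(K,\eta)$ satisfy* (K1) *and* (K2). *Let $T:C\to C$ be uniformly Lipschitzian and satisfy one of* (T1)–(T4). *Assume that $F=F(T)\cap\Omega\ne\emptyset$. Then $F$ is closed and convex, Algorithm 3.1 restarts only finitely often, and $\{x_n\}$ converges strongly to $P_Fx_0$.*

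*Proof.* By Lemmas 2.1 and 2.5, $F$ is closed and convex. Put $q=P_Fx_0$. We claim that

$$R_n\ge\|q-x_0\|\quad\Longrightarrow\quad q\in C_n\cap Q_n.\tag{15}$$

Membership in $C_n$ follows from Lemma 2.1(i) and (11). For $Q_n$ we use induction. If $n=0$, or if step $n-1$ was a restart, then $Q_n=C$. Otherwise $R_{n-1}=R_n$, so $q\in C_{n-1}\cap Q_{n-1}$. As $x_n$ is the projection of $x_0$ onto this set, $q\in Q_n$.

By (15), no restart occurs once $R_n\ge\|q-x_0\|$. Hence there are $n_0$ and $R$ such that $R_n=R$ and no restart occurs for $n\ge n_0$. For these $n$ we have $\|x_{n+1}-x_0\|\le R$, and $x_{n+1}\in Q_n$ gives
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2.$$
Summing shows that $x_{n+1}-x_n\to0$.

Since $x_{n+1}\in E_n(x_n,R)$, Lemma 2.4 gives $x_n-Tx_n\to0$. Let $w$ be a weak cluster point of the bounded sequence $\{x_n\}$. Lemma 2.5 gives $w\in F(T)$. Since $x_{n+1}\in D(x_n)$, Lemma 2.1(ii) gives $w\in\Omega$. Thus every weak cluster point lies in $F$.

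In particular $\|q-x_0\|\le\|w-x_0\|\le R$. By (15), $q\in Q_n$ for $n\ge n_0$, which means that
$$\|x_n-q\|^2\le\langle x_0-q,x_n-q\rangle.$$
Every weak cluster point $w$ satisfies $\langle x_0-q,w-q\rangle\le0$. So the upper limit of the right side is at most 0, and $x_n\to q$. □

We record three special cases.

**Corollary 3.1.** *Let $C,\varphi,\Theta,K,\eta$ be as in Theorem 3.1. Let $k\ge0$, and let $T$ be a uniformly Lipschitzian asymptotic $k$-pseudo-contraction with $F\ne\emptyset$. If $k>1$, assume that*
$$\limsup_{n\to\infty}\operatorname{Lip}(T^n)<\max\Big\{\frac\pi2,\ \frac{k+1}{k-1}\Big\}.$$
*Then* (T1) *or* (T2) *holds, and Algorithm 3.1 converges strongly to $P_Fx_0$.*

For $k<1$ the Lipschitz hypothesis is automatic, so this includes all the data of [17, Theorem 3.1].

**Corollary 3.2.** *Let $C,\varphi,\Theta,K,\eta$ be as in Theorem 3.1. Suppose that $C$ is bounded and that, as in* [17], *$K'$ is sequentially weak-to-strong continuous. Let $T$ be a uniformly Lipschitzian asymptotic $k$-pseudo-contraction with $F\ne\emptyset$. Then* (T4) *holds, and Algorithm 3.1 converges strongly to $P_Fx_0$, whatever $k$ and the Lipschitz constants are.*

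*Proof.* By (4), $\|K'(x)-K'(y)\|\ge(\sigma/\lambda)\|x-y\|$. Hence weakly convergent sequences in $C$ converge strongly, and $C$ is compact. □

**Corollary 3.3.** *Let $T$ be uniformly Lipschitzian and satisfy one of* (T1)–(T4), *with $F(T)\ne\emptyset$. Then Algorithm 3.1 with $C_n=C\cap E_n(x_n,R_n)$ converges strongly to $P_{F(T)}x_0$.*

*Proof.* Take $\Theta=0$, $\varphi=0$, $K=\frac12\|\cdot\|^2$ and $\eta(x,y)=x-y$. Then $y_n=x_n$. □

The same sets $C_n$ yield a method of Mann type.

**Algorithm 3.2.** *Take $x_0\in C$, numbers $\alpha_n\in[a,1]$ with $a>0$, and $R_n=(\Gamma_n+\frac1{n+1})^{-1/4}$. Define $C_n$ by* (14). *Put $z_n=P_{C_n}x_n$ if $C_n\ne\emptyset$ and $z_n=x_n$ otherwise, and let*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nz_n.$$

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, the sequence $\{x_n\}$ of Algorithm 3.2 converges weakly to a point $w\in F$, and $P_Fx_n\to w$ strongly.*

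*Proof.* We have $R_n\to\infty$ and $\Gamma_nR_n^2\to0$. Let $p\in F$. Whenever $R_n\ge\|p-x_0\|$, we have $p\in C_n$, and hence

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-a\|x_n-z_n\|^2.\tag{16}$$

Thus $\|x_n-p\|$ converges, $z_n-x_n\to0$ and $x_{n+1}-x_n\to0$. By Lemmas 2.1, 2.4 and 2.5, all weak cluster points of $\{x_n\}$ lie in $F$. If $w$ and $w'$ are two of them, then $\|x_n-w\|^2-\|x_n-w'\|^2$ converges. So $\langle x_n,w-w'\rangle$ converges, which forces $w=w'$. Hence $x_n\rightharpoonup w\in F$.

The points $p_n=P_Fx_n$ are bounded. So, from some index $n_1$ on, (16) holds for all of them simultaneously. For $m\ge n\ge n_1$,
$$\|p_m-p_n\|^2\le\|x_m-p_n\|^2-\|x_m-p_m\|^2\le\|x_n-p_n\|^2-\|x_m-p_m\|^2.$$
Therefore $\|x_n-p_n\|$ is eventually nonincreasing, and $\{p_n\}$ converges strongly to some $\bar p$. Passing to the limit in $\langle x_n-p_n,w-p_n\rangle\le0$ gives $\bar p=w$. □

The first two examples below show that the class of mappings has been enlarged. The last two show that restrictions on the Lipschitz constants are needed.

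**Example 3.1.** Let $\beta\ge400$, $c=1/(4\beta)$, $C=[0,\beta]\times[0,1]$ and
$$T(a,b)=(a(1-cb^2),0).$$
Then $T^n=T$ for $n\ge1$. The gradient $(1-cb^2,-2cab)$ of the first component shows that $1.1\le L_n\le\sqrt5/2$. For $B=I-T$ we have $B(a,b)=(cab^2,b)$, and
$$\langle B'(a,b)(\xi,\zeta),(\xi,\zeta)\rangle=c(b\xi+a\zeta)^2+(1-ca^2)\zeta^2\ge-\tfrac\beta4\zeta^2.$$
Integrating along segments gives (2) with $\gamma_n=0$ and $k=1+\beta/2$. So (T1) holds.

Conversely, if (1) or (3) holds with some $k$, then letting $n\to\infty$ gives (2) with $\gamma_n=0$. For $x=(\beta/2,1)$ and $y=(\beta,0)$ we have $\langle Bx-By,x-y\rangle=1-\beta/16$ and $\|Bx-By\|^2\le2$. Hence $k\ge\beta/16\ge25$. Thus $T$ is not asymptotically pseudo-contractive, and (T2) and (T3) fail. The product of $T$ with the identity of $\ell^2$ satisfies (T1) and none of (T2)–(T4).

**Example 3.2.** Let $O_\phi$ be the rotation of $\mathbb R^2$ by $\phi$, and let $W=\operatorname{diag}(a,1)$ with $a>1$. Put $T_\phi=WO_\phi W^{-1}$ and $T=T_\omega$, where $\omega/\pi$ is irrational. Then $L_n\le a$ and $\|M_{[n]}\|\to0$. The left side of (3) is therefore at most $((1-k)a^2-k+o(1))\|x-y\|^2$, so (T3) holds with $k=(a^2-1)/(a^2+1)$.

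If (1) held with some $k$, density would give $\|T_\phi x\|^2-\|x\|^2\le k\|x-T_\phi x\|^2$ for all $\phi$. At $x=(1,-1)$ the left side is $2(a-a^{-1})\phi+O(\phi^2)$, while the right side is $O(\phi^2)$. So (1) fails for every $k$.

In the next two examples $C=H=\mathbb R\times\ell^2$, $h(a)=\big||a|-1\big|$, and $F(T)=\{(1,0),(-1,0)\}$. Every convex set containing $F(T)$ contains the origin. A method which projects $x_0=0$ onto such sets therefore never moves.

**Example 3.3.** Let $k>1$, $\mu=(k+1)/(k-1)$ and
$$T(a,y)=\big(a,(h(a),\mu y_1,\mu y_2,\dots)\big).$$
Let $\zeta$ and $\xi$ be the second components of $x-x'$ and $T^nx-T^nx'$. Then $\|\xi\|\ge\mu\|\zeta\|$, whence
$$\|\xi\|^2-\|\zeta\|^2\le k(\|\xi\|-\|\zeta\|)^2\le k\|\xi-\zeta\|^2.$$
So $T$ is Lipschitzian and satisfies (1) with $\gamma_n=0$. Thus, for each $k>1$, some restriction on the powers of $T$ is needed.

**Example 3.4.** By [2], there is a Lipschitz retraction of the unit ball of $\ell^2$ onto its sphere. Extend it by the identity to a Lipschitz map $V:\ell^2\to\ell^2$. Put $V_s(y)=sV(y/s)$ for $s>0$ and $V_0=I$. Since $V-I$ is Lipschitz and vanishes outside the unit ball, $V_s(y)$ is Lipschitz jointly in $(s,y)$.

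Let $T(a,y)=(a,-V_{h(a)}y)$. Then $T^m(a,y)=(a,(-1)^mV_{h(a)}y)$ for $m\ge1$. So $T$ is uniformly Lipschitzian and $\operatorname{Lip}(M_{[n]})\le1+O(1/n)$. For $k=1$, the left side of (3) equals
$$2\langle M_{[n]}x-M_{[n]}y,x-y\rangle-\|x-y\|^2.$$
Hence (3) holds for every $k\ge1$. Consequently $\pi/2$ in (T1) cannot be replaced by an arbitrarily large constant, and (T3) cannot be extended to $k=1$.

**Remark 3.1.** We do not know whether the constants $\pi/2$ and $(k+1)/(k-1)$ are optimal in Theorem 3.1. The algorithms use $k$, the numbers $\gamma_n$ and bounds for the Lipschitz constants. Under (T1) the lists $U_i$ grow quickly with $N_n$, and we make no claim about rates or practical efficiency.

## References

[1] A. Alacaoglu, D. Kim, and S. J. Wright, *Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity*, Proc. 41st International Conference on Machine Learning, 2024.

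[2] Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc. **88** (1983), 439–445.

[3] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[4] M. N. Bùi and P. L. Combettes, *Warped proximal iterations for monotone inclusions*, J. Math. Anal. Appl. **491** (2020), 124315.

[5] L. C. Ceng and J. C. Yao, *A hybrid iterative scheme for mixed equilibrium problems and fixed point problems*, J. Comput. Appl. Math. **214** (2008), 186–201.

[6] P. L. Combettes and T. Pennanen, *Proximal methods for cohypomonotone operators*, SIAM J. Control Optim. **43** (2004), 731–742.

[7] K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann. **142** (1961), 305–310.

[8] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

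[9] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[10] D. V. Hieu, *Parallel hybrid methods for generalized equilibrium problems and asymptotically strictly pseudocontractive mappings*, arXiv:1601.02218.

[11] T. H. Kim and H. K. Xu, *Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions*, Nonlinear Anal. **68** (2008), 2828–2836.

[12] Y. Ma, *The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces*, arXiv:2612.05799.

[13] G. Marino and H. K. Xu, *Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces*, J. Math. Anal. Appl. **329** (2007), 336–346.

[14] K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. **279** (2003), 372–379.

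[15] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher, *Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems*, International Conference on Learning Representations, 2022.

[16] X. Qin, S. Y. Cho, and J. K. Kim, *Convergence theorems on asymptotically pseudocontractive mappings in the intermediate sense*, Fixed Point Theory Appl. **2010**, Art. ID 186874.

[17] Y. Yao, H. Zhou, and Y.-C. Liou, *Weak and strong convergence theorems for an asymptotically $k$-strict pseudo-contraction and a mixed equilibrium problem*, J. Korean Math. Soc. **46** (2009), 561–576.

[18] H. Zhou, *Demiclosedness principle with applications for asymptotically pseudo-contractions in Hilbert spaces*, Nonlinear Anal. **70** (2009), 3140–3145.
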